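# A short proof of the asymptotic normality of the $L_1$ error of the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Groeneboom, Hooghiemstra and Lopuhaä (1999) proved a central limit theorem for the $L_1$ error of the Grenander estimator of a positive decreasing density on $[0,1]$, with first derivative bounded away from zero and bounded second derivative. We obtain the same theorem from Skorokhod's embedding of a random walk and elementary properties of Brownian motion, without the Hungarian embedding, the Brownian bridge, or the analytic theory of the limiting argmax process.

*AMS subject classifications.* Primary 62E20, 62G05; Secondary 60F05, 60J65.

*Key words and phrases.* Central limit theorem, concave majorant, $L_1$ error, monotone density, Skorokhod embedding, time change, uniform spacings.

## 1 Introduction

Consider $n$ independent observations with distribution function $F$ and decreasing density $f$ on $[0,1]$. Write $F_n$ for their empirical distribution function and $\hat F_n$ for its least concave majorant on $[0,1]$. The left-hand slope $\hat f_n$ of $\hat F_n$ is the Grenander estimator, and we are concerned with its error

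$$\|\hat f_n-f\|_1=\int_0^1|\hat f_n(x)-f(x)|\,dx .$$

Groeneboom (1985) stated that this error is asymptotically normal. He sketched an argument based on the inverse of $\hat f_n$, which is a process of locations of maxima. The complete proof in Groeneboom, Hooghiemstra and Lopuhaä (1999) uses the Hungarian embedding of Komlós, Major and Tusnády (1975) to pass to a Brownian bridge, and a further argument to pass to Brownian motion. The errors are controlled by a bound on jump probabilities that rests on the analytic results of Groeneboom (1989).

Kulikov and Lopuhaä (2005) extended the theorem to $L_p$ errors. The simplest earlier proof known to us is that of Durot (2007), which also covers $L_p$ errors and other models, not considered here. It replaces the bound on jumps by a perturbation result from Durot (2002). For densities, it still needs the Hungarian embedding and the passage from the bridge to Brownian motion.

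To state the theorem, let $W$ be a standard two-sided Brownian motion with $W(0)=0$, and put

$$V(c)=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)-(t-c)^2\},$$

where argmax denotes the largest maximizer.

**Theorem 1.1** (Main theorem). *Suppose that the decreasing density $f$ on $[0,1]$ is twice differentiable, and that*

(A1) $0<f(1)\le f(0)<\infty$,

(A2) $0<\inf_{(0,1)}|f'|\le\sup_{(0,1)}|f'|<\infty$,

(A3) $\sup_{(0,1)}|f''|<\infty$.

*Then*

$$T_n=n^{1/6}\bigl\{n^{1/3}\|\hat f_n-f\|_1-\mu\bigr\}\xrightarrow{d}\mathcal N(0,\sigma^2),$$

*where*

$$\mu=2E|V(0)|\int_0^1\bigl|\tfrac12f'(x)f(x)\bigr|^{1/3}dx,\qquad \sigma^2=8\int_0^\infty\operatorname{cov}(|V(0)|,|V(c)-c|)\,dc .$$

Our proof takes no result from the papers above. It relies on Skorokhod's embedding, the representation of uniform order statistics by exponential sums, Lyapunov's central limit theorem and textbook facts about Brownian motion.

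In Section 2 we embed the exponential sums in Brownian motion, as in Breiman (1968) and Brillinger (1969). As a uniform approximation, this embedding is much less accurate than the Hungarian one. However, the location of a maximum simply moves along with a change of time. We therefore keep the Brownian path and put the random clock into the smooth drift, where it does little harm. Skorokhod (1965) exploited his embedding in a similar way for boundary crossing probabilities.

In Section 3 we replace the resulting process by Brownian motion with an exactly parabolic drift on a finite window, the same kind of approximation as in Durot (2007). One application of the strong Markov property (Lemma 3.2) deals with the discreteness, the clock and the Taylor remainder together. This lemma takes the place of Lemma 3.4 of Groeneboom, Hooghiemstra and Lopuhaä (1999) and Proposition 1 of Durot (2002). A related anti-concentration inequality is given by Han and Kato (2019).

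No bridge appears, because we work with $\lambda\hat f_n$, where $\lambda$ is a random factor independent of the sample. In Section 4 we use Bernstein's blocks, as the earlier proofs do, to show that the error of $\lambda\hat f_n$ is asymptotically normal and asymptotically independent of $\sqrt n(\lambda-1)$. The triangle inequality then removes $\lambda$. This last step is an elementary form of the conditioning method of Le Cam (1958); see also Sweeting (1989). Le Cam's method was applied to the Grenander estimator of the uniform density by Groeneboom and Pyke (1983), with a correction in Groeneboom (2019).

Conditions (A1)–(A3) are in force from now on. We put

$$m=n^{1/3},\qquad r=m^{1/20},$$

and take $n$ large. Positive constants $C,c_0,c_1$ do not depend on $n$, and $C$ may change from line to line. We write $A\prec a$ if

$$\sup\,|A|/a=\mathcal O_p(n^\epsilon)\quad\text{for every }\epsilon>0,$$

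where the supremum runs over all indices and time points on which $A$ and $a$ depend. Thus *every bound written with $\prec$ is uniform*. Such bounds can be added and multiplied. If $A\prec a$, then $|A|\le ra/2$ everywhere, with probability tending to one.

## 2 Localization

The aim of this section is to express the $L_1$ error through maximizers that lie close to their targets on a Brownian time scale. Let $Q=F^{-1}$, and for $u,v\in[0,1]$ define

$$a_u=f(Q(u))=\frac1{Q'(u)},\qquad \kappa(u)=\frac{Q''(u)}{2Q'(u)}=\frac{|f'(Q(u))|}{2f(Q(u))^2},$$

$$\Delta(u,v)=a_u\{Q(v)-Q(u)\}-(v-u).$$

By (A1)–(A3), the functions $Q'$, $Q''$ and $\kappa$ are Lipschitz and bounded away from zero. We have $da_u/du=-2\kappa(u)a_u$, and Taylor's formula gives

$$c_0(v-u)^2\le\Delta(u,v)\le C(v-u)^2,\qquad |\Delta(u,v)-\kappa(u)(v-u)^2|\le C|v-u|^3. \tag{2.1}$$

We use the embedding theorem of Skorokhod (1965, Chapter 7) in the following form. *Given a law with mean zero, variance one and all moments finite, there exist a Brownian motion $B$ and random times $0=\tau_0\le\tau_1\le\cdots$ such that $(B(\tau_k))$ is a random walk with that step law. The increments $\tau_k-\tau_{k-1}$ are i.i.d., with mean one and all moments finite.*

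Apply this to the law of one minus a standard exponential variable. Then the $S_k=k-B(\tau_k)$ are partial sums of independent standard exponential variables. Put

$$S=S_{n+1},\qquad u_k=S_k/S,\qquad \lambda=n/S .$$

The vector $(u_1,\dots,u_n)$ is distributed as the order statistics of a uniform sample, and it is independent of $S$. We may therefore take $Q(u_1),\dots,Q(u_n)$ as the ordered observations. Then $\lambda$ is independent of $\hat f_n$, and $\lambda-1=\mathcal O_p(n^{-1/2})$.

Next, rescale by setting

$$W(t)=B(m^2t)/m,\qquad t_k=\tau_k/m^2,\qquad \ell=t_{n+1},$$

and extend $W$ to a two-sided Brownian motion. We obtain the exact relation

$$\lambda k/n-u_k=\lambda m^{-2}W(t_k),\qquad 0\le k\le n+1. \tag{2.2}$$

For $t\in[0,\ell]$, let $k(t)$ be the largest $k\le n$ with $t_k\le t$. The first lemma compares the two clocks $t_k$ and $u_k$.

**Lemma 2.1.** *There is a random, increasing, piecewise linear bijection $\psi:[0,\ell]\to[0,1]$ such that, for $s,t\in[0,\ell]$,*

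*(i) $m\psi'(s)-1\prec1/m$ and $m\psi(s)-s\prec1$; in particular $\ell-m\prec1$;*

*(ii) $m\{u_{k(t)}-\psi(s)\}-(t-s)\prec(1+|t-s|)/m$;*

*(iii) $W(t_{k(t)})-W(t)\prec1/m$ and $W(t)-W(s)\prec1+|t-s|$.*

*The last bound also holds for $s,t\in[0,2m]$.*

**Proof:** For even $p$, a sum of $d$ centered i.i.d. variables with all moments finite has $p$th moment at most $C_pd^{p/2}$. Markov's inequality with large $p$, and a union bound over $0\le j<k\le n+1$, show that

$$\tau_k-\tau_j-(k-j)\prec\sqrt{k-j},\qquad S_k-S_j-(k-j)\prec\sqrt{k-j}.$$

Since $nu_k=\lambda S_k$ and $\lambda-1=\mathcal O_p(n^{-1/2})$, it follows that

$$t_k-t_j-\frac{k-j}{m^2}\prec\frac{\sqrt{k-j}}{m^2},\qquad m(u_k-u_j)-\frac{k-j}{m^2}\prec\frac{\sqrt{k-j}}{m^2}. \tag{2.3}$$

In particular, $t_{k+1}-t_k\prec m^{-2}$ and $P\{\ell\le2m\}\to1$.

Choose deterministic indices $0=k_0<k_1<\cdots$, ending at $n+1$, with gaps between $m^2$ and $4m^2$. Let $\psi$ interpolate the points $(t_{k_i},u_{k_i})$ linearly. By (2.3), the increments of $t_k$ and of $mu_k$ over a gap equal the same number in $[1,4]$, up to errors $\prec1/m$. This gives the first bound in (i), and integration gives the second.

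If $k_i\le k(t)<k_{i+1}$, then $m(u_{k(t)}-u_{k_i})$ and $m(\psi(t)-u_{k_i})$ both equal $(k(t)-k_i)/m^2$ up to errors $\prec1/m$, by (2.3) and (i). This is (ii) for $s=t$. The general case follows on adding $\int_s^t(m\psi'-1)$.

Finally, let $0<\epsilon<1/2$. By Brownian scaling and Hölder continuity,

$$|W(t)-W(s)|\le Hm^\epsilon|t-s|^{1/2-\epsilon},\qquad s,t\in[0,2m],$$

where $H$ is finite and its law does not depend on $n$. As $\epsilon$ is arbitrary and $t-t_{k(t)}\prec m^{-2}$, this proves (iii). □

For $a>0$, let $U(a)$ be the length of the interval on which $\lambda\hat f_n>a$. This point maximizes $\lambda\hat F_n(x)-ax$. It is one of $Q(u_0),\dots,Q(u_n)$, and $\hat F_n$ and $F_n$ agree there. Hence

$$M(a):=\int_0^1(\lambda\hat f_n-a)^+\,dx=\max_{0\le k\le n}\{\lambda k/n-aQ(u_k)\},$$

and the maximum is attained where $Q(u_k)=U(a)$.

For $s,t\in[0,\ell]$, define

$$z_s(t)=W(t_{k(t)})-W(s)-\lambda^{-1}m^2\Delta(\psi(s),u_{k(t)}).$$

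With $u=\psi(s)$ and $k=k(t)$, relation (2.2) yields

$$\lambda k/n-a_uQ(u_k)=\lambda m^{-2}\{z_s(t)+W(s)\}+u-a_uQ(u). \tag{2.4}$$

Let $K(s)$ be the index with $Q(u_{K(s)})=U(a_{\psi(s)})$, and put

$$V_n(s)=t_{K(s)}-s .$$

By (2.4), the point $s+V_n(s)$ maximizes $z_s$.

**Theorem 2.1.** *For $s\in[0,\ell]$, we have $V_n(s)\prec1$ and $\max_tz_s(t)\prec1$.*

**Proof:** By Lemma 2.1(ii), with probability tending to one,

$$m|u_{k(t)}-\psi(s)|\ge\tfrac12|t-s|-1\quad\text{for all }s,t.$$

Combine this with (2.1) and Lemma 2.1(iii). We find a random $A\ge1$ with $A\prec1$ such that, with probability tending to one,

$$z_s(t)\le A(1+|t-s|)-c_1(t-s)^2\quad\text{for all }s,t.$$

Lemma 2.1 and (2.1) also give $z_s(s)\prec1/m$. So, with probability tending to one,

$$-1\le\max_tz_s(t)\le A(1+|V_n(s)|)-c_1V_n(s)^2\quad\text{for all }s.$$

This forces $|V_n(s)|\le CA$ and $|\max_tz_s(t)|\le CA^2$. □

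Let $J=[r,m-2r]$. Since $\ell-m\prec1$, with probability tending to one all windows $[s-r,s+r]$, $s\in J$, lie in $[0,\ell]$, and $[0,\ell]\setminus J$ has length at most $4r$. We work on this event in Corollaries 2.1 and 3.1.

**Corollary 2.1.** *As $n\to\infty$,*

$$\sqrt n\,\|\lambda\hat f_n-f\|_1=m^{-1/2}\int_J2\kappa(s/m)\,|V_n(s)|\,ds+o_p(1).$$

**Proof:** Following Groeneboom (1985), we slice the area between the two graphs horizontally:

$$\|\lambda\hat f_n-f\|_1=\int_{f(1)}^{f(0)}|U(a)-f^{-1}(a)|\,da+\int_0^1(\lambda\hat f_n-f(0))^+dx+\int_0^1(f(1)-\lambda\hat f_n)^+dx .$$

The last two terms are $M(f(0))$ and $M(f(1))-\lambda+f(1)$. Taking $k=n+1$ in (2.2) gives

$$\lambda m^{-2}W(\ell)=\lambda-1+1/S. \tag{2.5}$$

By (2.4) at $s=0$ and $s=\ell$, the two terms therefore equal $\lambda m^{-2}\max z_0$ and $\lambda m^{-2}\max z_\ell+1/S$. Theorem 2.1 shows that both are $\prec m^{-2}$, hence $o_p(n^{-1/2})$.

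After the substitution $a=a_{\psi(s)}$, the first term becomes

$$m^{-2}\int_0^\ell2\kappa(\psi(s))\,\bigl|m\{u_{K(s)}-\psi(s)\}+m\Delta(\psi(s),u_{K(s)})\bigr|\;m\psi'(s)\,ds .$$

By Lemma 2.1(ii), Theorem 2.1 and (2.1), the expression inside the absolute value differs from $V_n(s)$ by $\prec1/m$. So the integrand is $\prec1$. On $J$ it differs from $2\kappa(s/m)|V_n(s)|$ by $\prec1/m$, by Lemma 2.1(i) and the Lipschitz property of $\kappa$. After multiplication by $\sqrt n=m^{3/2}$, the total error is $\prec rm^{-1/2}$, which is $o_p(1)$. □

## 3 Brownian motion approximation

We now replace $V_n(s)$ by a variable that depends only on the increments of $W$ near $s$. Let $[b_0,b_1]\subset(0,\infty)$ be the range of $\kappa$. For $b\in[b_0,b_1]$, $s\in\mathbb R$ and $0<\rho\le\infty$, put

$$Z_{b,s}(y)=W(s+y)-W(s)-by^2,\qquad Y_b^\rho(s)=\operatorname*{argmax}_{|y|\le\rho}Z_{b,s}(y).$$

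For fixed $b,s,\rho$ the maximizer is almost surely unique. Indeed, take rationals $p<q$ in the window. The maxima over $y\ge q$ and over $y\le p$ differ by $W(s+q)-W(s+p)$ plus an independent variable, so they are almost surely unequal.

The process $\xi(c)=V(c)-c$ is stationary, because $W$ has stationary increments. Brownian scaling gives

$$\bigl(Y_b^\infty(s)\bigr)_{s\in\mathbb R}\stackrel d=\bigl(b^{-2/3}\xi(b^{2/3}s)\bigr)_{s\in\mathbb R}. \tag{3.1}$$

All these maximizers are controlled by

$$R(s)=\sup\{|y|:Z_{b_0,s}(y)\ge0\}.$$

Since $Z_{b,s}\le Z_{b_0,s}$ and $Z_{b,s}(0)=0$, we have

$$|Y_b^\rho(s)|\le R(s),\qquad\text{and}\qquad Y_b^\rho(s)=Y_b^\infty(s)\ \text{ if }R(s)\le\rho. \tag{3.2}$$

The following tail bound is standard; compare Theorem 4 of Durot (2002).

**Lemma 3.1.** *For $x>0$, $P\{R(s)>x\}\le2\exp(-b_0^2x^3/2)$.*

**Proof:** We may take $s=0$. If $W(y)\ge b_0y^2$ for some $y>x$, then the Brownian motion $t\mapsto tW(1/t)$ reaches $b_0x$ before time $1/x$. By the reflection principle, this has probability at most $\exp(-b_0^2x^3/2)$. Negative $y$ contribute the same bound. □

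The next lemma shows that points where $Z_{b,s}$ is nearly maximal lie close to the maximizer.

**Lemma 3.2.** *Let $\delta>0$. Call $y\in[-r,r]$ a near-maximizer if $Z_{b,s}(y)\ge\max_{[-r,r]}Z_{b,s}-\delta$. Let $D_b(s)$ be the largest distance from $Y_b^r(s)$ to a near-maximizer. Then, with $C$ depending only on $b_1$,*

$$ED_b(s)\le Cr^2\delta+4r\exp(-b_0^2r^3/2).$$

**Proof:** Write $Z=Z_{b,s}$ and $Y=Y_b^r(s)$. As $D_b(s)\le2r$, the event $\{R(s)>r\}$ contributes at most the second term, by Lemma 3.1. Outside this event, $Y$ maximizes $Z$ on all of $\mathbb R$.

Fix $x\in[-r,r]$. Let $E_x$ be the event that $R(s)\le r$ and $y\le x\le Y$ for some near-maximizer $y$. Define

$$\theta=r\wedge\inf\Bigl\{t\ge x:Z(t)\ge\max_{[-r,x]}Z\Bigr\}.$$

This is a stopping time for the Brownian motion $W(s+t)-W(s-r)$, $t\ge-r$. Hence $\tilde W(h)=W(s+\theta+h)-W(s+\theta)$, $h\ge0$, is a Brownian motion.

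On $E_x$ the infimum is at most $Y$, so $Z(\theta)\ge Z(y)\ge Z(Y)-\delta$. Thus $Z$ never exceeds $Z(\theta)+\delta$. With $\beta=3b_1r$, we have $b(\theta+h)^2-b\theta^2\le\beta h$ for $0\le h\le1$. Therefore

$$P(E_x)\le P\Bigl\{\max_{0\le h\le1}(\tilde W(h)-\beta h)\le\delta\Bigr\}=\Phi(\beta+\delta)-e^{-2\beta\delta}\Phi(\beta-\delta)\le(1+2\beta)\delta .$$

The equality is the classical formula for the maximum of Brownian motion with linear drift, with $\Phi$ the standard normal distribution function.

On $\{R(s)\le r\}$, the distance from $Y$ to the leftmost near-maximizer is $\int_{-r}^r1_{E_x}\,dx$. This integral has expectation at most $2r(1+2\beta)\delta$. The reflection $y\mapsto-y$ gives the same bound for the rightmost near-maximizer. □

Define

$$Y_n(s)=Y^r_{\kappa(s/m)}(s),\qquad I_n=m^{-1/2}\int_J2\kappa(s/m)\,|Y_n(s)|\,ds .$$

**Corollary 3.1.** *As $n\to\infty$, $\sqrt n\,\|\lambda\hat f_n-f\|_1=I_n+o_p(1)$.*

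**Proof:** Let $s\in J$ and $|y|\le r$, and write $k=k(s+y)$. Lemma 2.1 gives

$$W(t_k)-W(s+y)\prec\frac1m,\qquad m\{u_k-\psi(s)\}-y\prec\frac rm,\qquad \kappa(\psi(s))-\kappa(s/m)\prec\frac1m .$$

Together with (2.1) and $\lambda^{-1}-1\prec m^{-3/2}$, these bounds show that

$$z_s(s+y)-Z_{\kappa(s/m),s}(y)\prec r^3/m. \tag{3.3}$$

Take $\delta=r^4/m$. With probability tending to one, for all $s\in J$ and $|y|\le r$, the left side of (3.3) is at most $\delta/2$ in absolute value and, by Theorem 2.1, $|V_n(s)|\le r$. Since $s+V_n(s)$ maximizes $z_s$, the point $V_n(s)$ is then a near-maximizer of $Z_{\kappa(s/m),s}$. Hence

$$|V_n(s)-Y_n(s)|\le D_{\kappa(s/m)}(s)\quad\text{for all }s\in J.$$

The right side is a functional of $W$ alone, so the dependence between $W$ and the embedding times plays no role. By Lemma 3.2,

$$E\,m^{-1/2}\int_JD_{\kappa(s/m)}(s)\,ds\le Cr^6m^{-1/2}+4rm^{1/2}\exp(-b_0^2r^3/2)\to0 .$$

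Markov's inequality and Corollary 2.1 complete the proof. □

## 4 Asymptotic normality

It remains to find the limit law of $I_n$ and to remove $\lambda$. For the second task we need the joint law of $I_n$ and $W(m)$. We begin with the moments.

**Lemma 4.1.** *We have*

$$EI_n=n^{1/6}\mu+o(1),\qquad \operatorname{var}(I_n)\to\sigma^2,\qquad \operatorname{cov}(I_n,W(m))=0 .$$

**Proof:** By (3.1), (3.2) and Lemma 3.1, uniformly in $s\in J$,

$$E|Y_n(s)|=\kappa(s/m)^{-2/3}E|V(0)|+o(1/m).$$

Consequently

$$EI_n=2m^{1/2}E|V(0)|\int_0^1\kappa(u)^{1/3}du+\mathcal O(rm^{-1/2}).$$

The substitution $u=F(x)$ turns the integral into $\int_0^1|\frac12f'f|^{1/3}dx$, which proves the first assertion.

For the variance, stationarity of the increments of $W$ gives

$$\operatorname{var}(I_n)=\iint4\kappa(u)\kappa(u+h/m)\operatorname{cov}\bigl(|Y^r_{\kappa(u)}(0)|,|Y^r_{\kappa(u+h/m)}(h)|\bigr)\,dh\,du,$$

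where the integral is over $mu\in J$ and $mu+h\in J$. If $r$ is replaced by $r\wedge(|h|/2)$, the two variables depend on increments over nonoverlapping intervals, and so become independent. By (3.2), this replacement changes them by at most $R(0)1_{\{R(0)>|h|/2\}}$ and $R(h)1_{\{R(h)>|h|/2\}}$, respectively. By the Cauchy–Schwarz inequality, the covariance is therefore bounded in absolute value by

$$2\bigl(ER(0)^2\bigr)^{1/2}\bigl(ER(0)^21_{\{R(0)>|h|/2\}}\bigr)^{1/2}.$$

This bound is integrable in $h$, by Lemma 3.1.

Fix $u\in(0,1)$ and $h$, and let $b=\kappa(u)$. As $n\to\infty$, the variables $Y^r_{\kappa(u+h/m)}(h)$ stay in $[-R(h),R(h)]$, and each of their limit points maximizes $Z_{b,h}$. By uniqueness they converge to $Y_b^\infty(h)$ almost surely, and by (3.2) also in $L_2$. Likewise $Y_b^r(0)\to Y_b^\infty(0)$ in $L_2$. Dominated convergence and (3.1) now give

$$\operatorname{var}(I_n)\to\int_0^1\!\int_{\mathbb R}4\kappa(u)^{2/3}\operatorname{cov}\bigl(|\xi(0)|,|\xi(\kappa(u)^{2/3}h)|\bigr)\,dh\,du=4\int_{\mathbb R}\operatorname{cov}(|\xi(0)|,|\xi(c)|)\,dc .$$

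This equals $\sigma^2$, since $\xi$ is stationary.

Finally, for $s\in J$, independence of increments gives

$$\operatorname{cov}(|Y_n(s)|,W(m))=E\bigl[\,|Y_n(s)|\,\{W(s+r)-W(s-r)\}\bigr].$$

Reversing time in $y\mapsto W(s+y)-W(s)$ preserves the law of this process. It leaves $|Y_n(s)|$ unchanged almost surely and changes the sign of the other factor. So the expectation vanishes, and integration over $J$ proves the last assertion. □

**Theorem 4.1.** *The pair $\bigl(I_n-n^{1/6}\mu,\ m^{-1/2}W(m)\bigr)$ converges in distribution to $\mathcal N(0,\sigma^2)\otimes\mathcal N(0,1)$.*

**Proof:** Fix real $\alpha_1,\alpha_2$, and let

$$L_n=\alpha_1(I_n-EI_n)+\alpha_2m^{-1/2}W(m).$$

By Lemma 4.1, $\operatorname{var}(L_n)\to v=\alpha_1^2\sigma^2+\alpha_2^2$. By the same lemma and the Cramér–Wold device, it suffices to show that $L_n\xrightarrow{d}\mathcal N(0,v)$. This is clear if $v=0$, so assume $v>0$.

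Cut $[0,m]$ into $N=\lfloor m/(2r)\rfloor$ equal intervals, whose length lies between $2r$ and $4r$. Splitting the centered integral and $W(m)$ accordingly, write $L_n=\eta_1+\dots+\eta_N$. Each $\eta_i$ is centered and depends only on the increments of $W$ within distance $r$ of the $i$th interval. Minkowski's inequality, (3.2) and Lemma 3.1 give

$$(E|\eta_i|^3)^{1/3}\le Crm^{-1/2}.$$

Delete every $q$th term, where $q=\lceil r^2\rceil$. The deleted terms are independent, so their sum has variance at most $C(N/q)r^2/m\le C/r\to0$. The remaining terms form at most $2N/q$ blocks of consecutive indices. The block sums are independent, their total variance tends to $v$, and their third absolute moments add up to at most

$$C(N/q)\bigl(qrm^{-1/2}\bigr)^3\le Cr^6m^{-1/2}\to0 .$$

The result follows from Lyapunov's theorem. □

**Proof of Theorem 1.1:** Put

$$T_n^*=\sqrt n\,\|\lambda\hat f_n-f\|_1-n^{1/6}\mu,\qquad \zeta_n=\sqrt n(\lambda-1).$$

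Lemma 2.1 gives $W(\ell)-W(m)\prec1$, so (2.5) shows that $\zeta_n=m^{-1/2}W(m)+o_p(1)$. By Corollary 3.1 and Theorem 4.1,

$$(T_n^*,\zeta_n)\xrightarrow{d}\mathcal N(0,\sigma^2)\otimes\mathcal N(0,1). \tag{4.1}$$

Since $\hat f_n$ is a density, the triangle inequality gives $|T_n-T_n^*|\le|\zeta_n|$. Moreover, $T_n$ is independent of $\zeta_n$. Hence, for $\epsilon>0$ and any bounded function $G$ with Lipschitz constant at most one,

$$\Bigl|EG(T_n)-E\bigl[G(T_n^*)\bigm||\zeta_n|\le\epsilon\bigr]\Bigr|=\Bigl|E\bigl[G(T_n)-G(T_n^*)\bigm||\zeta_n|\le\epsilon\bigr]\Bigr|\le\epsilon .$$

By (4.1), the conditional expectation on the left tends to the integral of $G$ with respect to $\mathcal N(0,\sigma^2)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves the theorem. □

**Remark 4.1.** Under (A1) and (A2), the existence and boundedness of $f''$ can be replaced by Hölder continuity of $f'$ with an exponent $\gamma\in(1/2,1]$. The theorem of Durot (2007), in its more general setting, requires $\gamma>3/4$.

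Indeed, $Q''$ and $\kappa$ are then $\gamma$-Hölder, and the remainder in (2.1) becomes $C|v-u|^{2+\gamma}$. The error in the integrand in Corollary 2.1 becomes $\prec m^{-\gamma}$, and the right side of (3.3) becomes $r^3m^{-\gamma}$. Take $\delta=r^4m^{-\gamma}$, and let $r$ be a positive power of $m$ so small that $r^6m^{1/2-\gamma}\to0$. Both corollaries then hold. Section 4 is unchanged, since it uses only the continuity and positivity of $\kappa$.
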